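# Do the Two Resources Add? The Exact Floor Certification Map

Claude

*Autonomous unpublished manuscript*

## Abstract

Certifying a selective-risk level together with a coverage floor involves two sampling errors, with standard errors $\sigma_r$ and $\sigma_f$. Liu et al. (2026) describe the resulting cost as additive, up to constants. We ask how the two errors actually combine. For stratified covariate shift with unknown weights and a fine threshold lattice, we determine the exact local asymptotic minimax power of certificates that are valid in finite samples.

At every error probability $\delta\le1/8$, the optimal slack is strictly below the sum $z_\delta(\sigma_f+\sigma_r)$. It equals $z_\delta\sqrt{\sigma_f^2+\sigma_r^2}$ when one standard error is at most $\delta$ times the other. It has a different closed form when they are comparable, equal to $2\sqrt2\,z_{\sqrt{\delta/2}}\,\sigma_f$ at balance. Additivity appears in the limit $\delta\to0$, and we find the sharp correction to it. Searching the lattice therefore carries no multiplicity penalty: it needs less slack than testing any single threshold fixed in advance, however well placed.

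## 1 Introduction

An operator wants to answer at least a fraction $\beta$ of target queries, with error rate at most $\alpha$ among the answers. From $n$ labeled source examples and $m$ unlabeled target queries, a certificate must name a threshold that meets both requirements, or refuse. The difficulty is governed by the *slack*, the distance from $\beta$ to the largest coverage attainable at risk $\alpha$.

Liu et al. (2026) show that the slack needed is of order $\kappa^{-1}\sqrt{\beta/n}+\sqrt{\beta/m}$, where $\kappa$ is the margin at the frontier. Bounds up to constants cannot distinguish a sum from a root sum of squares, although the two can differ by a factor of two in data. Their experiments favor the sum. However, a certificate that asks one threshold to pass two separate tests is additive by construction. Is the *problem* additive?

We show that the optimal slack is asymptotically $\Psi(\sigma_f,\sigma_r)$ for a universal function $\Psi$, where

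$$
\sigma_f^2=\frac{\beta(1-\beta)}m,\qquad \sigma_r^2=\frac1{\kappa^2}\Big(\frac Vn+\frac Um\Big),
$$

and $U,V$ are second moments over the accepted region. The function $\Psi$ comes from a Gaussian problem: name a point between two unknown means, or refuse.

**Scope.** Validity is required at every sample size and in every stratified world. Power is asymptotic and local to a regular frontier.

**Contributions.**

1. *An exact map within one model.* Upper and lower bounds meet, including the constant, with unknown weights on both sides (Theorem 1).
2. *Its shape.* We give a variational formula for all parameters, solve it in two regimes, and expand it as $\delta\to0$ (Theorem 2).
3. *No multiplicity correction.* Both tests can run at the full level $\delta$, provided the threshold returned equalizes their $z$-scores. At balance and $\delta=0.05$, the optimal certificate accepts two $p$-values of $0.078$.

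## 2 Related Work and Theorem-Level Comparison

**Joint risk and coverage certificates.** Learn-then-Test (Angelopoulos et al., 2021) and Pareto testing (Laufer-Goldshtein et al., 2023) treat calibration as multiple testing. Yu and Liu (2026), Kotte (2026) and Priye et al. (2026) study selective certificates and when they can be issued. The closest work is Liu et al. (2026), whose model and definition of validity we use. Their upper bound carries a logarithm of the lattice size $|\Lambda|$ and, for unknown weights, an additional estimation term.

**Two opposing constraints.** For a fixed policy, the intersection–union principle allows each constraint to be tested at level $\delta$ (Berger, 1982). Bauer et al. (2001) and Tamhane and Logan (2002) control familywise error when identifying doses that are both effective and safe. Imbens and Manski (2004) cover a parameter known to lie between two estimated endpoints. Our task is to land between the endpoints.

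**Multiple correct answers.** Degenne and Koolen (2019) and Poiani et al. (2025) show that, to leading order as $\delta\to0$, sequentially finding a correct answer costs as much as verifying the easiest one. The leading term in our Claim 4 is a fixed-sample counterpart of their principle.

| | Policy | Level per test | Optimality for a searched policy |
|---|---|---|---|
| Berger | fixed | $\delta$ | not applicable |
| Liu et al. | searched | $\delta/(4\lvert\Lambda\rvert)$ | up to constants and logarithms |
| Degenne–Koolen; Poiani et al. | searched | sequential | leading term as $\delta\to0$ |
| This paper | searched | effectively above $\delta$ | exact at fixed $\delta$ |

**What is inherited and what is new.** Limit experiments, Hunt–Stein averaging and least favorable distributions are standard (van der Vaart, 1998; Lehmann and Romano, 2005). The variance $V/n+U/m$ has the familiar efficient form for covariate adjustment (cf. Hahn, 1998). To our knowledge, the reduction of floor certification to the Gaussian problem, its solutions at fixed $\delta$, and the correction to additivity are new.

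## 3 Problem, Setup, and the Certificate

### 3.1 Worlds and validity

We use Model B′ of Liu et al. with binary loss. There are $K$ cells, ordered by a frozen score. A *world* $W=(p,q,\eta)$ specifies source masses $p_k$, target masses $q_k\le Bp_k$, and error probabilities $\eta_k$ shared by source and target. All three are unknown. We observe $n$ source pairs (cell, loss) and $m$ target cells, independently.

Policy $j\in\{1,\dots,K\}$ accepts the first $j$ cells. Its coverage and risk budget are

$$
C_j=\sum_{k\le j}q_k,\qquad \Gamma_j=\sum_{k\le j}q_k(\alpha-\eta_k),\qquad C_0=\Gamma_0=0 .
$$

The policy is *good* if $C_j\ge\beta$ and $\Gamma_j\ge0$. The slack is $s(W)=\max\{C_j:\Gamma_j\ge0\}-\beta$.

A possibly randomized procedure returns a policy or the refusal $\perp$. It is *valid* if, in every world, it returns a policy that is not good with probability at most $\delta$. Throughout, $0<\delta\le1/8$.

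### 3.2 The local regime

**Definition 1 (critical profile).** A critical profile $W_0=(p_0,q_0,\eta_0)$ consists of Lipschitz functions on $[0,1]$. Here $p_0,q_0$ are positive densities with $q_0<Bp_0$, and $\eta_0$ is nondecreasing with values in $(0,1)$. For some $x_0\in(0,1)$,

$$
\int_0^{x_0}q_0=\beta,\qquad \int_0^{x_0}(\alpha-\eta_0)q_0=0,\qquad \kappa:=\eta_0(x_0)-\alpha>0 .
$$

We let $m/n\to\mu\in(0,\infty)$ and $\sqrt n\ll K\ll n/\log n$. Thus the lattice is finer than the slack and every cell is well sampled. These conditions mirror the mesh and minimum-mass conditions of Liu et al. Put

$$
U=\int_0^{x_0}(\alpha-\eta_0)^2q_0,\qquad V=\int_0^{x_0}\frac{q_0^2}{p_0}\eta_0(1-\eta_0),
$$

$$
\sigma_1^2=\frac{\beta(1-\beta)}\mu,\qquad \sigma_2^2=\frac{V+U/\mu}{\kappa^2}.
$$

These last two are the limits of $n\sigma_f^2$ and $n\sigma_r^2$.

Identify a world with the step function equal to $(Kp_k,Kq_k,\eta_k)$ on the $k$th of $K$ equal intervals, and use the supremum norm. The best guaranteed power at slack $s/\sqrt n$ is

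$$
\Pi_n(s)=\sup_{\mathcal A\text{ valid}}\ \inf_{W\in\mathcal N_n}\mathbb P_W(\mathcal A\ne\perp),\qquad
\mathcal N_n=\{W:\|W-W_0\|\le n^{-1/4},\ s(W)\ge s/\sqrt n\}.
$$

### 3.3 The window problem and its certificates

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Write

$$
\bar\Phi=1-\Phi,\quad H=\phi/\bar\Phi,\quad z_t=\bar\Phi^{-1}(t),\quad z=z_\delta,\quad
\sigma=\sqrt{\sigma_1^2+\sigma_2^2},\quad \tau=\sigma_1\sigma_2/\sigma .
$$

**Definition 2 (window problem).** Observe independent $X\sim N(a,\sigma_1^2)$ and $Y\sim N(b,\sigma_2^2)$. A randomized rule returns $T\in\mathbb R\cup\{\perp\}$. It is valid if

$$
\mathbb P_{a,b}(T\ne\perp,\ T\notin[a,b])\le\delta\quad\text{for all }a,b,
$$

where $[a,b]$ is empty if $a>b$. Let $\Pi(s)$ be the supremum, over valid rules, of $\inf_{b-a\ge s}\mathbb P_{a,b}(T\ne\perp)$.

Here $a$ represents the first threshold that meets the floor, and $b$ the last that meets the risk level. For a required power $\rho\in[1/2,1)$, define $\Psi$ by

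$$
\inf\{s:\Pi(s)\ge\rho\}=\Psi+\sigma\Phi^{-1}(\rho).
$$

At $\rho=1/2$, the convention of Liu et al., $\Psi$ is the optimal slack itself. Although $\Psi$ may depend on $\rho$, Theorem 2 holds for every $\rho$.

Put $D=Y-X$. A *linear rule* certifies when $D\ge c$ and returns $X+c'+c''D$, with $0<c''<1$. Its power is $\Phi((b-a-c)/\sigma)$, so a valid linear rule proves $\Psi\le c$. The simplest example is the **equal-score rule**:

> Certify if $D\ge z(\sigma_1+\sigma_2)$, and return the point dividing $[X,Y]$ in the ratio $\sigma_1:\sigma_2$.

## 4 The Exact Map: Guarantees and Limits

### 4.1 Reduction to the window problem

**Theorem 1.**

(a) For every critical profile and every $s>0$, $\Pi_n(s)\to\Pi(s)$.

(b) Let $\mathcal R$ be a compact set of critical profiles. Assign to each a valid linear rule, with coefficients continuous on $\mathcal R$. Then a single sequence of valid procedures satisfies, for every $W_0\in\mathcal R$ and $s>0$,

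$$
\liminf_n\inf_{W\in\mathcal N_n}\mathbb P_W(\mathcal A\ne\perp)\ge\Phi((s-c)/\sigma).
$$

*Proof sketch.* The empirical endpoints of the set of good policies are asymptotically normal and efficient. Both use the target sample. Their covariance, however, is proportional to the risk budget, which vanishes at the frontier. The full proof is in Appendix A.

### 4.2 Main result: how the errors combine

Let $f_u$ be the $N(u,\sigma^2)$ density. Set $e_u(h)=1$ for $u<0$, and

$$
e_u(h)=\bar\Phi\Big(\frac{u\sigma_1^2/\sigma^2+h}{\tau}\Big)+\bar\Phi\Big(\frac{u\sigma_2^2/\sigma^2-h}{\tau}\Big)\qquad(u\ge0).
$$

For finitely supported nonnegative measures $\lambda,\nu$ on $\mathbb R$, put

$$
f_\lambda=\int f_u\,\lambda(du),\qquad g_\nu(d)=\inf_h\int f_u(d)e_u(h)\,\nu(du),\qquad |\nu|=\nu(\mathbb R).
$$

**Theorem 2 (the exact map).** With $\lambda$ restricted to probability measures on $[s,\infty)$,

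$$
\Pi(s)=\inf_{\lambda,\nu}\Big\{\delta|\nu|+\int(f_\lambda-g_\nu)_+\Big\}.\tag{1}
$$

Moreover, let $r=\min(\sigma_1/\sigma_2,\sigma_2/\sigma_1)$.

**Claim 1: never additive.** The equal-score rule is valid, and

$$
z\sigma\le\Psi<z(\sigma_1+\sigma_2).
$$

**Claim 2: exact quadrature.** If $r\le\delta$, then $\Psi=z\sqrt{\sigma_1^2+\sigma_2^2}$.

**Claim 3: comparable errors.** Let $x_*=z_{\sqrt{\delta/2}}$, and suppose $r^{-2}\le1+\sqrt{8/\pi}/H(x_*)$. Then $\Psi=2\tau x+\sigma y$, where $(x,y)$ is the unique solution of

$$
2\bar\Phi(x)\bar\Phi(y)=\delta,\qquad 2\tau H(y)=\sigma H(x).\tag{2}
$$

In particular, if $\sigma_1=\sigma_2$ then $\Psi=2\sqrt2\,x_*\sigma_1$, attained by returning the midpoint $(X+Y)/2$.

**Claim 4: additive in the limit.** Define the effective level per test by $\delta_{\rm eff}=\bar\Phi(\Psi/(\sigma_1+\sigma_2))$. As $\delta\to0$, uniformly in $\sigma_1,\sigma_2$,

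$$
\delta<\delta_{\rm eff}\le(2+o(1))\sqrt{2\pi}\,z\delta,\qquad\text{and hence}\qquad \Psi\sim z(\sigma_1+\sigma_2).
$$

For fixed $\omega=\sigma_1/(\sigma_1+\sigma_2)$,

$$
\frac{\delta_{\rm eff}}{\sqrt{2\pi}\,z\delta}\longrightarrow
\begin{cases}\omega^{1-\omega}(1-\omega)^{\omega},&\omega\ne1/2,\\[2pt] 1/4,&\omega=1/2.\end{cases}
$$

At $\delta=0.05$, Claim 3 covers all variance ratios up to $2.04$. Every upper bound in the four claims comes from a linear rule, so Theorem 1(b) applies to it.

*Proof sketch.* An error requires the rule both to certify and to miss the window. A narrow window makes certification rare, and a wide one makes a miss rare. In Claim 2 the worst window has width zero. In Claim 3 it has width $2\tau x>0$, so the hardest world for validity is a *feasible* one.

As $\delta\to0$, floor errors peak near width $z\sigma_2$ and risk errors near width $z\sigma_1$. Each can use the whole of $\delta$ unless the two peaks coincide. This explains why the constant is halved at $\omega=1/2$. Full proofs are in Appendices B and C.

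### 4.3 Deciding, searching, and fixing a threshold

**Corollary 3.** Consider the window problem at power $1/2$.

(a) Asserting only that a good policy exists, with error probability at most $\delta$, requires slack exactly $z\sigma$.

(b) A valid rule that may return only one preselected $t$ has power below $1/2$ at every $(a,b)$ with $b-a<z(\sigma_1+\sigma_2)$.

Thus searching needs strictly less slack than any preselected threshold. Naming a policy needs no more slack than deciding feasibility if $r\le\delta$. At balance, the ratio of the two slacks tends to $\sqrt2$ as $\delta\to0$.

*Proof.* For (a), $D\ge z\sigma$ is the Neyman–Pearson test against the nearest point of $\{a=b\}$ in standardized coordinates.

For (b), power $1/2$ forces $t\in[a,b]$. At $(a',b)$ with $a'>t$, the rule certifies with probability at most $\delta$. The Neyman–Pearson lemma, with $a'\downarrow t$, gives $t-a\ge z\sigma_1$. Similarly $b-t\ge z\sigma_2$. The remaining statements follow from Theorem 2. ∎

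## 5 Discussion

**Practical reading.** The table compares rules based on $z$-statistics, with $\sigma_f=\sigma_r$, $\delta=0.05$ and power $1/2$. The last row uses the allocation of Liu et al. for 50 thresholds.

| Task or rule | Slack $/\sigma_f$ | Relative sample size |
|---|---|---|
| Decide feasibility only | 2.33 | 0.67 |
| **Optimal certificate** | **2.83** | **1** |
| Equal-score rule | 3.29 | 1.35 |
| Two tests at $\delta/2$ | 3.92 | 1.91 |
| Two tests at $\delta/200$ | 6.96 | 6.03 |

Both solved regimes occur for a single profile. Take $p_0=q_0=1$, $\eta_0(x)=0.1+0.4x$, $\alpha=0.2$ and $\beta=1/2$. Then $\sigma_f^2=1/(4m)$ and $\sigma_r^2=47/(6n)+1/(6m)$. The errors balance at $n=94m$. For $m\ge13n$, quadrature is exact at $\delta=0.05$.

**Limitations.**

- We assume a locally aligned score and cells of comparable mass. We make no claim about power when cells are sparsely sampled.
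- The explicit rules are asymptotically valid. Exact validity comes from discarding a vanishing fraction of certificates, and we give no efficient way to compute that fraction.
- The procedure in Appendix A refuses far from $\mathcal R$. There it can fall back on any certificate run at a level tending to zero, without affecting Theorem 1.

## 6 Conclusion

Deciding feasibility combines the two errors in quadrature, and verifying a preselected threshold costs at least their sum. Optimal certification lies between these and never reaches the sum.

**Outlook.** Between the ranges of Claims 2 and 3, formula (1) determines the map, but we have no closed form. It would be useful to know whether a least favorable $\nu$ with two atoms always suffices.

## Appendix A: The Reduction

### A.1 Empirical endpoints

Let $\hat W$ consist of the empirical cell masses and cell error rates, with $\hat\eta_k=0$ in empty cells. Put $\theta_n=(K\log n/n)^{1/4}$, and let $\mathcal R$ be a compact set of critical profiles.

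Apply Bernstein's inequality to the masses, Hoeffding's inequality to the error rates given the counts, and a union bound. With probability tending to one, uniformly over worlds, for all $k$,

$$
|\hat p_k-p_k|\lesssim\sqrt{\frac{p_k\log n}n}+\frac{\log n}n,\qquad |\hat\eta_k-\eta_k|\lesssim\sqrt{\frac{\log n}{n\hat p_k}},
$$

and the first bound also holds for $q$. The densities in $\mathcal R$ are bounded above and away from zero. So on this event,

$$
W\text{ or }\hat W\text{ lies within }\theta_n\text{ of }\mathcal R\quad\Longrightarrow\quad\|\hat W-W\|=O(\theta_n^2).\tag{3}
$$

Let $j_a=\min\{j:C_j\ge\beta\}$ and $j_b=\max\{j:\Gamma_j\ge0\}$, with empirical versions $\hat\jmath_a,\hat\jmath_b$. With $\ell_n=\sqrt n\,q_0(x_0)/K$, define

$$
(a_n,b_n,X_n,Y_n)=\ell_n(j_a,j_b,\hat\jmath_a,\hat\jmath_b).
$$

**Lemma 4.** Suppose $W_n\to W_0$, a critical profile. Then

$$
(X_n-a_n,\ Y_n-b_n)\Rightarrow N\big(0,\operatorname{diag}(\sigma_1^2,\sigma_2^2)\big).
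$$

Also $b_n-a_n=(1+o(1))\sqrt n\,s(W_n)+o(1)$, and for large $n$ every integer in $[j_a,j_b]$ is good.

*Proof.* The concentration bounds give $\hat W\to W_0$ in probability. The limiting coverage is strictly increasing. The limiting budget is positive just left of $x_0$ and negative on $(x_0,1]$. Hence all four indices are $Kx_0+o_P(K)$.

Between these indices, the increments of $C$ and $\hat C$ are uniformly $(q_0(x_0)+o_P(1))/K$. Those of $\Gamma$ and $\hat\Gamma$ are uniformly $-(\kappa q_0(x_0)+o_P(1))/K$. Each crossing overshoots by $O_P(1/K)=o_P(n^{-1/2})$. This proves the last two assertions and gives

$$
X_n-a_n=-(1+o_P(1))\sqrt n\,(\hat C_{j_a}-C_{j_a})+o_P(1),
$$

$$
Y_n-b_n=(\kappa^{-1}+o_P(1))\sqrt n\,(\hat\Gamma_{j_b}-\Gamma_{j_b})+o_P(1).
$$

Now decompose

$$
\hat\Gamma_{j_b}-\Gamma_{j_b}=\sum_{k\le j_b}(\hat q_k-q_k)(\alpha-\eta_k)-\sum_{k\le j_b}\hat q_k(\hat\eta_k-\eta_k).
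$$

The first sum and $\hat C_{j_a}-C_{j_a}$ are centered averages of bounded variables over the target sample. Their variances per draw tend to $U$ and $\beta(1-\beta)$. Their covariance per draw is $\Gamma_{j_a\wedge j_b}-C_{j_a}\Gamma_{j_b}\to0$.

Given all sampled cells, the second sum consists of independent centered terms, uniformly of size $O_P(1/n)$. Its conditional variance is

$$
\sum_{k\le j_b}\frac{\hat q_k^2\,\eta_k(1-\eta_k)}{n\hat p_k}=\frac{V+o_P(1)}n .
$$

Apply Lindeberg's theorem conditionally to this sum, and then to the target averages. ∎

### A.2 Achievability

We use two devices.

*Guard.* Refuse unless $\hat W$ lies within $\theta_n$ of $\mathcal R$. By (3) and $\theta_n\gg n^{-1/4}$, the guard passes with probability tending to one, uniformly on $\mathcal N_n$. Conversely, take any sequence of worlds on which it passes with probability bounded away from zero. By (3) and compactness, a subsequence converges to a member of $\mathcal R$. To bound the limiting worst-case error, it therefore suffices to treat sequences $W_n\to W_0\in\mathcal R$.

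*Thinning.* Let $\delta_n$ be a procedure's supremum error probability over all worlds. This number does not depend on the data. Keeping each certificate with probability $\min(1,\delta/\delta_n)$ makes the procedure valid for every $n$.

**Part (a).** Take $\mathcal R=\{W_0\}$ and any valid window rule. Add independent $N(0,\epsilon I)$ noise to $(X_n,Y_n)$, apply the rule, and return the policy nearest to $T/\ell_n$. For large $n$, this policy is good whenever $T\in[a_n,b_n]$.

By Lemma 4, the density of the centered noisy input converges pointwise to that of $N(0,\operatorname{diag}(\sigma_1^2,\sigma_2^2)+\epsilon I)$. By Scheffé's lemma, the input is within $O(\epsilon)+o(1)$ in total variation of a window observation at $(a_n,b_n)$. Hence $\limsup\delta_n\le\delta+O(\epsilon)$.

On $\mathcal N_n$ we have $b_n-a_n\ge s-o(1)$, and the power of any window rule is Lipschitz in $(a,b)$. After thinning, the limiting worst-case power is therefore at least that of the window rule minus $O(\epsilon)$. Letting $\epsilon\to0$ gives $\liminf\Pi_n(s)\ge\Pi(s)$.

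**Part (b).** Use the coefficients and the scale $\ell_n$ of a member of $\mathcal R$ nearest to $\hat W$. They are consistent along $W_n\to W_0$. Linear rules commute with translations, so estimating the scale only multiplies $c$ and $c'$ by $1+o_P(1)$.

Pass to a subsequence with $b_n-a_n\to u\in[-\infty,\infty]$. If $u$ is finite, Lemma 4 and Slutsky's theorem give the Gaussian power and a limiting error of at most $\delta$. If $u=-\infty$, the procedure refuses with probability tending to one. If $u=+\infty$, it returns a good policy with probability tending to one, because $0<c''<1$. Thus $\limsup\delta_n\le\delta$, and thinning costs $o(1)$ in power. ∎

### A.3 Converse

Let $\bar p_k,\bar q_k$ be the cell integrals of $p_0,q_0$, and let $\bar\eta_k=\eta_0(k/K)$. Put $S_k=\mathbf 1\{k\le Kx_0\}$ and $\bar w_k=\bar q_k/\bar p_k$. Let $\psi_1$ and $\psi_2$ be the functions $S$ and $S(\alpha-\bar\eta)$, centered under $\bar q$. As in Lemma 4, their variances tend to $\beta(1-\beta)$ and $U$, and their covariance tends to zero.

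Given $(a,b)$, put $h_1=-a/\sigma_1^2$ and $h_2=b/(\kappa\sigma_2^2)$. Define $W_n^{a,b}$ by $p=\bar p$ and

$$
q_k=\bar q_k\Big(1+\frac{\sqrt n}m\big(h_1\psi_1(k)+h_2\psi_2(k)\big)\Big),\qquad
\eta_k=\bar\eta_k-\frac{h_2}{\sqrt n}\,\bar w_kS_k\bar\eta_k(1-\bar\eta_k).
$$

For large $n$ this is a world, and it lies within $O(n^{-1/2})$ of $W_0$.

Put $t_j=\sqrt n(\sum_{k\le j}\bar q_k-\beta)$. Summing over cells gives, uniformly for bounded $t_j$,

$$
\sqrt n(C_j-\beta)=t_j-a+o(1),\qquad \sqrt n\,\Gamma_j=\kappa(b-t_j)+o(1).
$$

Coverage increases with $j$, and $\Gamma_j$ decreases once $j/K$ exceeds some fixed number smaller than $x_0$. So for each $\epsilon>0$ and all large $n$, no policy with $t_j<a-\epsilon$ or $t_j>b+\epsilon$ is good. Moreover $\sqrt n\,s(W_n^{a,b})\to b-a$.

Write the source data as $(k_i,L_i)$ and the target data as $k_i'$. Set

$$
\tilde X_n=-\frac{\sqrt n}m\sum_i\psi_1(k_i'),\qquad
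\kappa\tilde Y_n=\frac{\sqrt n}m\sum_i\psi_2(k_i')-\frac1{\sqrt n}\sum_i\bar w_{k_i}S_{k_i}(L_i-\bar\eta_{k_i}).
$$

Under $W_n^{0,0}$, this pair converges to $N(0,\operatorname{diag}(\sigma_1^2,\sigma_2^2))$. Each source draw has likelihood ratio $1-h_2n^{-1/2}\bar w_kS_k(L-\bar\eta_k)$, and each target draw has likelihood ratio $q_k/\bar q_k$. Expanding logarithms, the log likelihood ratio of $W_n^{a,b}$ to $W_n^{0,0}$ is

$$
\frac{a\tilde X_n-a^2/2}{\sigma_1^2}+\frac{b\tilde Y_n-b^2/2}{\sigma_2^2}+o_P(1).
$$

Take valid procedures whose worst-case powers tend to $\limsup\Pi_n(s)$ along a subsequence. Record their outputs as $T_n=t_j$ or $\perp$, in the compact space $[-\infty,\infty]\cup\{\perp\}$ with $\perp$ isolated. Along a further subsequence, $(T_n,\tilde X_n,\tilde Y_n)\Rightarrow(T,X,Y)$ under $W_n^{0,0}$.

Le Cam's third lemma says that the limit law under contiguous alternatives is the null limit reweighted by the limiting likelihood ratio (van der Vaart, 1998, Theorem 6.6). Hence the conditional law of $T$ given $(X,Y)$ is a window rule whose output at $(a,b)$ is the weak limit of $T_n$ under $W_n^{a,b}$.

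Apply the portmanteau theorem to the open set $\{T<a-\epsilon\}\cup\{T>b+\epsilon\}$ and let $\epsilon\downarrow0$. This shows that the rule is valid. Infinite outputs are always errors, so they may be replaced by $0$.

If $b-a>s$, then $W_n^{a,b}\in\mathcal N_n$ eventually, so the rule has power at least $\limsup\Pi_n(s)$ at $(a,b)$. Continuity extends this to $b-a=s$. Therefore $\limsup\Pi_n(s)\le\Pi(s)$. ∎

## Appendix B: The Variational Formula

Write $X=a-\sigma_1\xi_1$ and $Y=b+\sigma_2\xi_2$, with independent standard normal $\xi_1,\xi_2$. Put $u=b-a$, so that $D=u+\sigma_1\xi_1+\sigma_2\xi_2$.

**Reduction to equivariant rules.** Given a valid rule, form a new one: draw $x$ uniformly from $[-R,R]$, run the old rule on $(x,x+D)$, and add $X-x$ to its output.

Compare this with the old rule when $a$ is uniform on $[-R,R]$ and $u$ is fixed. Given $(\xi_1,\xi_2)$, the only difference is that the first input is uniform on an interval shifted by $\sigma_1\xi_1$. Error and power therefore differ by at most $\sigma_1/R$, uniformly in $u$. Thinning and letting $R\to\infty$ shows that translation-equivariant rules suffice.

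The statistic $M=X+\sigma_1^2D/\sigma^2$ is independent of $D$, with law $N(a+u\sigma_1^2/\sigma^2,\tau^2)$. An equivariant rule uses $D$ to draw either $\perp$ or an offset $h$, and returns $M+h$. Given $D$ and $h$, it misses the window with probability $e_u(h)$.

**Duality.** Allow $h=\pm\infty$, with $e_u(\pm\infty)=1$; this does not change the value. The kernels from $D$ to $[-\infty,\infty]\cup\{\perp\}$ form a convex weak-$*$ compact set. On it, $\mathrm{power}(u)$ and $\mathrm{error}(u)$ are continuous and affine for each $u$. We have

$$
\Pi(s)=\sup_{\text{kernels}}\ \inf_{\lambda,\nu}\Big\{\int\mathrm{power}\,d\lambda+\int(\delta-\mathrm{error})\,d\nu\Big\}.
$$

For a function affine in each argument on a product of convex sets, supremum and infimum may be exchanged if the maximizing set is compact and the function is continuous in that argument (Fan, 1953). After the exchange, maximizing separately at each value of $D$ gives (1). ∎

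**Lemma 5.** If $\nu\ne0$ is supported in $[0,c)$ and $\int_c^\infty g_\nu\ge\delta|\nu|$, then $\Psi\ge c$.

*Proof.* Let $s\ge\max\operatorname{supp}\nu$. The ratio $g_\nu/f_s$ is positive. It is also nonincreasing, being an infimum of nonincreasing functions. Rescale $\nu$ so that the ratio equals $1$ at $c$, and take $\lambda$ to be the point mass at $s$. Then (1) gives

$$
\Pi(s)\le\delta|\nu|+\int_c^\infty(f_s-g_\nu)\le\Phi((s-c)/\sigma).
$$

Since $\Pi$ is nondecreasing, the claim follows. ∎

## Appendix C: Proofs of the Four Claims

The problem is scale equivariant, and the reflection $(X,Y)\mapsto(-Y,-X)$ exchanges $\sigma_1$ and $\sigma_2$.

We use $H'(x)=H(x)(H(x)-x)$, together with $0<H'<1$ and $H''>0$ (Sampford, 1953). Thus $\log\bar\Phi$ is concave, and its second derivative is at most $-H'(0)=-2/\pi$ on $[0,\infty)$.

An output $T$ has $z$-scores $\zeta_1=(T-X)/\sigma_1$ and $\zeta_2=(Y-T)/\sigma_2$. They satisfy

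$$
\sigma_1\zeta_1+\sigma_2\zeta_2=D,\qquad T<a\iff\xi_1>\zeta_1,\qquad T>b\iff\xi_2>\zeta_2.\tag{4}
$$

### C.1 Never additive

For the lower bound, apply Lemma 5 with a point mass at $0$ and $c=z\sigma$.

For the upper bound, normalize $\sigma_1=\omega$ and $\sigma_2=\epsilon=1-\omega\le1/2$. The equal-score rule has $\zeta_1=\zeta_2=D$. By (4), its error event is $E_1\cup E_2$, where $E_i=\{z\le D<\xi_i\}$.

Put $t=z-u/\epsilon$ and $t'=z-u/\omega$. For $v>0$:

- given $\xi_1=z+v$, the event $E_1$ is $\xi_2\in[t-v\omega/\epsilon,\ t+v)$, an interval of length $v/\epsilon$;
- given $\xi_2=z+v$, the event $E_2$ is $\xi_1\in[t'-v\epsilon/\omega,\ t'+v)$, an interval of length $v/\omega$.

The mean overshoot is $\bar v=\mathbb E[\xi_1-z\mid\xi_1>z]=H(z)-z$. It decreases in $z$ and is below $0.497$ at $z_{1/8}>1.15$, so $\bar v\le1/2$. Also $H'(z)<1$ gives $z\bar v\le1-\bar v^2$. Jensen's inequality and $\phi<0.4$ yield

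$$
\frac{\mathbb P(E_1)}\delta\le\min\Big\{2\Phi\Big(\frac{\bar v}{2\epsilon}\Big)-1,\ \Phi(t_++\bar v)\Big\},\qquad
\frac{\mathbb P(E_2)}\delta\le\frac{0.2}\omega .
$$

In each of the following cases, the two bounds sum to less than one.

| Case | Bound on $\mathbb P(E_1)/\delta$ | Bound on $\mathbb P(E_2)/\delta$ |
|---|---|---|
| $\epsilon\ge1/3$ | $2\Phi(3/4)-1<0.55$ | $0.40$ |
| $\bar v/2\le\epsilon<1/3$ | $2\Phi(1)-1<0.69$ | $0.30$ |
| $\epsilon<\bar v/2,\ t\le0$ | $\Phi(1/2)<0.70$ | $0.27$ |
| $\epsilon<\bar v/2,\ 0<t\le z\bar v/3$ | $\Phi(3/4)<0.774$ | $0.217$ |

The last row needs two further observations. First, $t+\bar v\le\bar v+(1-\bar v^2)/3\le3/4$. Second, $u<\epsilon z$ and $\epsilon/\omega<1/3$, so $t'>2z/3$ and $\phi(t')<0.3$. Splitting the interval for $E_2$ at $t'$ then gives $\mathbb P(E_2)/\delta\le\bar v(0.4/3+0.3)<0.217$.

The remaining case is $\epsilon<\bar v/2$ and $t>z\bar v/3$. Here $t>z\epsilon/(2\omega)$, so

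$$
z-u=\omega z+\epsilon t>z\big(\omega+\epsilon^2/(2\omega)\big)\ge z\sigma .
$$

The rule then certifies with probability less than $\delta$.

The error probability is thus below $\delta$ for every $u$. It is continuous in $u$ and tends to zero as $|u|\to\infty$, so its supremum is below $\delta$. Since $D$ has a bounded density, the cutoff can be lowered slightly without losing validity. ∎

### C.2 Exact quadrature

Assume $r=\sigma_1/\sigma_2\le\delta$. Certify when $D\ge z\sigma$, and return $M+z\tau$. For $u\le0$, the error is at most $\delta$.

For $u=\sigma rx>0$, put $\Delta(x)=\Phi(z)-\Phi(z-x)$. The error probability is

$$
\bar\Phi(z-rx)\big[\bar\Phi(z+r^2x)+\bar\Phi(x-z)\big]\le\big(\delta+\Delta(\delta x)\big)\big(1-\Delta(x)\big).\tag{5}
$$

We show that the right side is at most $\delta$.

*If $x\le2z$.* The ratio $\Delta(x)/x$ is the average of $\phi$ over $[z-x,z]$. It increases on $(0,z]$, and on $[z,2z]$ it is at least its value at $z$. Since $\delta x\le\min(x,z)$, we get $\Delta(\delta x)\le\delta\Delta(x)$. So (5) is at most $\delta(1-\Delta(x)^2)$.

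*If $2z\le x\le z/\delta$.* The first factor is at most $1/2$, and the second is at most $2\delta$.

*If $x\ge z/\delta$.* Put $v=\delta x-z\ge0$, so that $x-z\ge v+2z$. Log-concavity gives $\bar\Phi(v+2z)\le(2\delta)^2\bar\Phi(v)\le\delta\bar\Phi(v)$. So (5) is at most $\delta(1-\bar\Phi(v))(1+\bar\Phi(v))$.

The rule is valid, and it meets the lower bound of Claim 1. ∎

### C.3 Comparable errors

Assume $r=\sigma_1/\sigma_2\le1$. The hypothesis implies $r^{-2}\le3$, so $\sigma/(2\tau)=(r+r^{-1})/2\in[1,2/\sqrt3]$.

Along the curve $2\bar\Phi(x)\bar\Phi(y)=\delta$, the ratio $H(y)/H(x)$ strictly decreases in $x$. It equals $H(z)/H(0)>2$ at $x=0$, and $1$ at $x=x_*$. Hence (2) has a unique solution, with $0<x\le x_*\le y$. Put $u_0=2\tau x$ and $c=u_0+\sigma y$.

*Lower bound.* Among intervals of a given length, the centered one has the largest normal probability. Thus $\min_he_{u_0}(h)=2\bar\Phi(x)$, attained at $h_0=u_0(1/2-\sigma_1^2/\sigma^2)$. For the unit mass $\nu$ at $u_0$, we have $\int_c^\infty g_\nu=2\bar\Phi(x)\bar\Phi(y)=\delta$. Lemma 5 gives $\Psi\ge c$.

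*Upper bound.* Certify when $D\ge c$, and return $M+h_0$. At $u=u_0+\sigma t$, the error probability is at most

$$
F(t)=\bar\Phi(y-t)\big[\bar\Phi(x+rt)+\bar\Phi(x+t/r)\big].
$$

Bound the logarithm of each $\bar\Phi$ by its tangent at $t=0$. If $t\ge0$, both bracketed terms have arguments in $[0,\infty)$, so curvature contributes a further factor of at most $e^{-r^2t^2/\pi}$ to each. If $t\le0$, the first factor supplies this term instead. By (2) and $\cosh v\le e^{v^2/2}$,

$$
F(t)\le\delta\,e^{-r^2t^2/\pi}\cosh\Big(\frac{r^{-1}-r}2H(x)t\Big)
\le\delta\exp\Big\{r^2t^2\Big(\frac{(r^{-2}-1)^2H(x)^2}8-\frac1\pi\Big)\Big\}.
$$

Since $H(x)\le H(x_*)$, the hypothesis makes the exponent nonpositive. So the rule is valid. When $r=1$, we have $x=y=x_*$, $h_0=0$ and $M=(X+Y)/2$. ∎

### C.4 The additive limit

Normalize $\sigma_1+\sigma_2=1$, and write $i'$ for the index other than $i$. For fixed $k>0$, define $\gamma(k)$ by $\bar\Phi(\gamma(k))=k\sqrt{2\pi}\,z\delta$. As $\delta\to0$, $\gamma=\gamma(k)$ satisfies

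$$
\gamma\sim z,\qquad A:=\phi(0)\phi(\gamma)/\gamma^2\sim k\delta .
$$

**Lower bounds.** Let $\nu$ put mass $\nu_i$ at $u_i=\sigma_{i'}\gamma$, for $i=1,2$. At width $u_i$, the joint density of $D=\gamma+v$ and the event $\xi_i>\zeta$ is

$$
J_i(v,\zeta)=\frac1{\sigma_{i'}}\int_\zeta^\infty\phi(\xi)\,\phi\Big(\frac{v-\sigma_i(\xi-\gamma)}{\sigma_{i'}}\Big)d\xi .
$$

The $z$-scores of $M+h$ are determined by $D$ and $h$. Counting only errors of type $i$ at width $u_i$, (4) gives

$$
g_\nu(\gamma+v)\ge\inf\Big\{\sum_i\nu_iJ_i(v,\zeta_i):\ \sigma_1\zeta_1+\sigma_2\zeta_2=\gamma+v\Big\}.\tag{6}
$$

*The uniform bound.* Take $\nu_1=\nu_2=1$ and $v\ge0$. Some $\zeta_i$ is at most $\gamma+v$. For that index, substituting $\xi=\gamma+v+\sigma_{i'}v'$ gives

$$
J_i(v,\zeta_i)\ge\int_0^\infty\phi(\gamma+v+\sigma_{i'}v')\,\phi(v-\sigma_iv')\,dv'\ge\int_0^\infty\phi(\gamma+v+v')\,\phi(v+v')\,dv'.
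$$

Therefore $\int_\gamma^\infty g_\nu\ge\int_0^\infty t\,\phi(\gamma+t)\phi(t)\,dt\sim A$. This bound does not involve $\sigma_1,\sigma_2$. For any $k>2$ and small $\delta$, Lemma 5 gives $\Psi\ge\gamma(k)$. Together with Claim 1, this proves the uniform statement.

*The sharp bound.* Fix $\sigma_1,\sigma_2$, take $\nu_i=\sigma_i$, and put $k_*=\sigma_2^{\sigma_1}\sigma_1^{\sigma_2}$. Write $v=x/\gamma$ and $\zeta_i=\gamma+y_i/\gamma$. The constraint in (6) becomes $\sigma_1y_1+\sigma_2y_2=x$. For fixed $x$, dominated convergence gives

$$
J_i/(\gamma A)\to e^{-y_i}/\sigma_{i'},\quad\text{locally uniformly in }y_i .
$$

Each $J_i$ decreases in $y_i$. So if some $y_i\le-R$, the normalized sum is at least $(1-o(1))\sigma_ie^R/\sigma_{i'}$, which is arbitrarily large for large $R$. Otherwise $(y_1,y_2)$ lies in a compact set, and the weighted arithmetic–geometric mean inequality bounds the limit:

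$$
\sum_i\sigma_i\,e^{-y_i}/\sigma_{i'}\ge e^{-x}/k_* .
$$

Fatou's lemma now gives $\int_\gamma^\infty g_\nu\ge(1-o(1))A/k_*$. By Lemma 5, $\Psi\ge\gamma(k)$ for every $k>k_*$ and small $\delta$.

**Upper bound.** Suppose $\sigma_1\ne\sigma_2$, and fix $k<1$. Put $\gamma_i=\gamma(k\sigma_{i'})$ and $c=\sigma_1\gamma_1+\sigma_2\gamma_2$. Certify when $v=D-c\ge0$, and return the point with $\zeta_i=\gamma_i+v$.

Substitute $\xi_i=\gamma_i+v+\sigma_{i'}v'$. The map $(v,v')\mapsto(\xi_1,\xi_2)$ has Jacobian of absolute value one. So the probability of an error of type $i$ is

$$
\int_0^\infty\!\!\int_0^\infty\phi(\gamma_i+v+\sigma_{i'}v')\ \phi(\gamma_{i'}-u/\sigma_{i'}+v-\sigma_iv')\,dv'\,dv .
$$

The first factor has total mass $(k+o(1))\sqrt{2\pi}\,\delta$ and concentrates at the origin. Since $\phi$ is uniformly continuous, the probability equals

$$
\delta\Big[k\exp\big\{-\tfrac12(\gamma_{i'}-u/\sigma_{i'})^2\big\}+o(1)\Big],
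$$

uniformly in $u$.

The two peaks lie at $u=\sigma_2\gamma_2$ and $u=\sigma_1\gamma_1$. They have fixed widths, and their distance tends to infinity. The total error is thus at most $(k+o(1))\delta$, so the rule is valid for small $\delta$. By log-concavity,

$$
\delta_{\rm eff}\ge\bar\Phi(c)\ge\bar\Phi(\gamma_1)^{\sigma_1}\bar\Phi(\gamma_2)^{\sigma_2}=k\,k_*\sqrt{2\pi}\,z\delta .
$$

Letting $k\uparrow1$ matches the lower bound.

**The balanced case.** If $\sigma_1=\sigma_2=1/2$, Claim 3 gives $\Psi=\sqrt2\,x_*$, so $2\bar\Phi(\Psi/\sqrt2)^2=\delta$. Using $\bar\Phi(t)\sim\phi(t)/t$, this becomes $\delta\sim4\bar\Phi(\Psi)/(\sqrt{2\pi}\,\Psi)$. Since $\Psi\sim z$, we obtain $\delta_{\rm eff}\sim\frac14\sqrt{2\pi}\,z\delta$. ∎
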